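# The Price of Not Knowing the Mission in Adaptive Search for Multi-Class Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive search policies are built around a mission, which specifies the important targets and the loss to be minimized. We determine the cost of sensing before the mission is known. For $N$ locations with scalar amplitudes in Gaussian noise, we construct one policy whose data can be used to replay every adaptive policy of budget $\Lambda$ that ignores location labels. The replay is exact, apart from a declared failure of probability at most $\epsilon$, and the policy uses neither a prior nor importance weights.

For fixed $\epsilon\le1/4$ and large $N$, the least budget giving this guarantee on amplitudes in $[-B,B]$ is $\Theta(\Lambda\min\{N,B\sqrt\Lambda\})$, provided $B\sqrt\Lambda\ge\log^2N$. For scenes with $K\le N/3$ amplitude levels, $K\ge 64$, it is $K\Lambda$ up to logarithmic factors. Under a fixed Gaussian multi-class prior and fixed SNR, coming within $\epsilon$ of the optimum for all symmetric missions with rewards in $[0,1]$ multiplies the budget by $\Theta(\sqrt{N\log N})$, and $O(\log\log N)$ stages suffice. For a fixed number $T$ of stages, $\Lambda=N$ and amplitudes in $[0,1]$, the factor for replay is $N^{1/(2-2^{1-T})}$ up to logarithms. Finally, on every scene and at every location, the expected effort of our policy exceeds by at most $O(\epsilon\Lambda)$ that of any policy with the same guarantee for a polylogarithmically larger budget.

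## I. Introduction

This paper studies adaptive search when the use of the data is decided after the sensing is over. A surveillance sensor may serve several operators who rank the target classes differently. A rescue team may learn what it is looking for only after the survey flight. A non-adaptive sweep treats all such users alike. An adaptive policy gains its efficiency by abandoning locations, and may abandon exactly those that a later user needs.

Previous work on adaptive sensing of sparse signals fixes the task in advance. The task is amplitude estimation in [2]–[4], and detection or support recovery in [5]–[7]. Newstadt, Mu, Wei, How and Hero [1] introduced target classes of varying importance. By comparing two oracles, they measured the value of knowing which targets are important for a weighted squared-error cost. They also observed numerically that their policies do well on misclassification and on payload return, which those policies were not designed for.

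This observation belongs to a wider question in sensor management: can a task-independent policy stand in for task-driven ones? Kreucher, Hero and Kastella [8] proposed information gain as a nearly universal proxy, and the cost of task agnosticism continues to be measured empirically [9]. In the model of [1] there is one obvious policy that serves every mission, namely spending the entire budget $\Lambda$ at each of the $N$ locations. We know of no earlier guarantee that costs less than this $N\Lambda$.

We answer the question through a strong form of task independence. We ask for a single policy from whose data any competing policy can be *replayed*, that is, run after the fact with the correct joint law of its decisions, its observations and the true scene. Competitors must ignore location labels, which is no restriction under an exchangeable prior and a symmetric mission. The policy that achieves this is simple. In each stage it sorts the surviving locations into bins by estimated amplitude and keeps a fixed quota from every bin. For bounded amplitudes its budget grows like $\Lambda^{3/2}$, with only logarithmic dependence on $N$, and we show that the exponent cannot be lowered. Thus no policy is a universal proxy at constant cost under the Gaussian prior of [1]. When amplitudes take a bounded number of values, our policy is one at polylogarithmic cost.

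Several ideas are borrowed. Comparing experiments by simulation is due to Blackwell [10] and Le Cam [11]. Related aims appear in reward-free exploration [12], in offline replay of bandit algorithms [13], and in the canonical graph tester of Goldreich and Trevisan [14]. Our proof combines Gaussian smoothing on a lattice [15], [16] with the stack construction of Diaconis and Fulton [17]. The exponent $1/(2-2^{1-T})$ also arises in batched bandits [18], for a different quantity. Successive elimination and the change of measure in our lower bounds are standard [19], [20].

Section II gives the model and defines replay. Section III states the bounds on the budget, and Section IV presents the policy that attains them. Section V concludes. Proofs are in the appendices.

## II. Model

A scene has $N\ge2$ locations. Location $i$ has a class $C_i$ and an amplitude $x_i\in\mathbb R$. Under the *Gaussian multi-class prior* of [1], the locations are independent and $\Pr(C_i=c)=p_c$ for finitely many classes $c$. The amplitude is $0$ in the no-target class $c=1$, and is $\mathcal N(\mu_c,\sigma_c^2)$ in class $c>1$. Most of our results treat $x=(x_1,\dots,x_N)$ as a fixed unknown vector.

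A policy runs for finitely many stages. In each stage it chooses efforts $\lambda_i\ge0$, using earlier data and a private random seed. Wherever $\lambda_i>0$ it observes
$$y_i=x_i+n_i/\sqrt{\lambda_i},\tag{1}$$
with independent standard normal noise. This is the global adaptive sensor of [1], with the noise variance absorbed into the effort.

The *record* of a policy $A$ consists of its seed, efforts and observations, and has law $P^A_x$. Let $\tau_i$ be the total effort at location $i$. The policy has *budget* $\Lambda$ if $\sum_i\tau_i\le\Lambda$ always. It is *label-blind* if it begins by relabeling the locations with a uniformly random permutation.

Throughout, $0<\epsilon\le1/4$, and $\phi_v$ is the $\mathcal N(0,v)$ density.

### A. Missions

A *mission* is a set of decisions together with a reward, or a loss, that depends on the decision and on $(C_i,x_i)_{i\le N}$. It is *symmetric* if permuting the locations in both the decision and the scene leaves the reward unchanged. The weighted squared error, the number of misclassifications and the payload return of [1] are symmetric for every importance function $h$. A mission need not be additive over locations.

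### B. Replay

A policy $U$ *replays* $A$ on $\mathcal X\subset\mathbb R^N$ with error $\epsilon$ if the following holds. There is a randomized procedure, not depending on $x$, which reads the record of $U$ and either aborts or outputs a record of $A$. The sub-probability law $Q_x$ of its output satisfies
$$Q_x\le P_x^A,\qquad \Pr\nolimits_x(\text{abort})\le\epsilon\qquad\text{for all }x\in\mathcal X.\tag{2}$$
The first condition is an inequality between measures. Together the conditions give $|Q_x(E)-P^A_x(E)|\le\epsilon$ for every event $E$.

We call $U$ *$(\Lambda,\epsilon)$-universal on $\mathcal X$* if it replays, with error $\epsilon$, every label-blind policy of budget $\Lambda$. The replayed policy may have any number of stages. Let $\Lambda^*(\mathcal X)$ be the infimum of the budgets of such policies $U$.

**Proposition 1.** Let $U$ be $(\Lambda,\epsilon)$-universal on $\mathcal X$. Take any exchangeable prior with $x\in\mathcal X$ almost surely, and any symmetric mission. Compare the best decision based on the record of $U$ with any policy of budget $\Lambda$ designed for this prior and mission.

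(a) For rewards in $[0,1]$, $U$ loses at most $\epsilon$ in expected reward.

(b) For nonnegative losses, $U$ adds at most $\epsilon J_0$ to the expected loss, where $J_0$ is the expected loss of any fixed decision.

(c) If the replay also satisfies $Q_x\ge(1-\epsilon)P_x^A$, then $U$ obtains at least a fraction $1-\epsilon$ of the expected reward, for any nonnegative reward.

*Proof.* Random relabeling does not change the competitor's performance, so we may take it to be label-blind. Replay it and apply its decision rule, using the fixed decision after an abort. The claims follow by conditioning on the scene. ∎

## III. Performance Bounds

The upper bounds in this section come from the policy of Section IV, or from the trivial bound $N\Lambda$. The lower bounds hold even if $U$ knows the prior and has only to serve missions of one type: deliver a single payload to a location whose amplitude lies in a specified interval.

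### A. Bounded amplitudes and finitely many levels

**Theorem 1.** There are absolute constants $c,C>0$ such that the following hold.

(a) If $\min\{N,B\sqrt\Lambda\}\ge C$, then
$$c\Lambda\min\{N,B\sqrt\Lambda\}\le\Lambda^*([-B,B]^N)\le C\Lambda\min\Big\{N,\ B\sqrt{\Lambda\log\tfrac1\epsilon}+\log N\log\tfrac N\epsilon\Big\}.$$

(b) Let $\mathcal X_K$ be the set of vectors with at most $K$ distinct entries. If $64\le K\le N/3$, then
$$cK\Lambda\le\Lambda^*(\mathcal X_K)\le CK\Lambda\log N\log\tfrac N\epsilon .$$
The upper bound holds for every $K\ge1$.

*Proof.* See Appendices B and C. ∎

For fixed $\epsilon$ and $B\sqrt\Lambda\ge\log^2N$, the bounds in (a) agree up to a constant. Both lower bounds use $K$ classes of known amplitude, one payload, and an importance function that is the indicator of one class. They therefore concern the payload return of [1], with only $h$ unknown.

### B. The Gaussian multi-class prior

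**Theorem 2.** Fix a Gaussian multi-class prior with $p_1<1$ and $\sigma_c>0$ for $c>1$. Fix $\epsilon$ and the SNR $r>0$, and let $\Lambda=rN$. Consider policies that come within $\epsilon$ of the optimal budget-$\Lambda$ reward, simultaneously for all symmetric missions with rewards in $[0,1]$. As $N\to\infty$, the least budget of such a policy is
$$\Theta\big(\Lambda\sqrt{N\log N}\big).$$
This order is attained with $O(\log\log N)$ stages.

*Proof.* See Appendices B and C. ∎

The missions in this lower bound let importance depend on the amplitude within a class.

### C. Number of stages

**Theorem 3.** Fix $T\ge1$ and $\epsilon$, let $\Lambda=N$, and put $\gamma=1/(2-2^{1-T})$. For large $N$, the least budget of a $T$-stage policy that is $(\Lambda,\epsilon)$-universal on $[0,1]^N$ lies between
$$c\,N^{1+\gamma}/\log^4N\qquad\text{and}\qquad C\,N^{1+\gamma}\log N,$$
where $c,C>0$ depend only on $T$ and $\epsilon$.

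*Proof.* See Appendices B and D. ∎

### D. Comparison of bounds

Theorem 3 gives budgets of order $N^2$, $N^{5/3}$ and $N^{11/7}$ for one, two and three stages, up to logarithms. Theorem 1 gives $N^{3/2}$ when stages are unrestricted. So adaptivity remains valuable when there is no mission to adapt to. Without it, the trivial bound $N\Lambda$ is essentially optimal in this setting.

In all of these bounds the price counts resolvable amplitudes. A policy of budget $\Lambda$ can distinguish amplitudes that differ by about $\Lambda^{-1/2}$. A universal policy must be prepared for each resolvable amplitude to be the important one, and it needs little more than that.

## IV. Search Policy

### A. The quota policy

A *schedule* is a sequence of integers $N=u_0>u_1>\dots>u_T=1$ with $u_{\ell-1}\ge2u_\ell$. Put $t_0=0$, and for $1\le \ell\le T$ define
$$t_\ell=\frac{2\Lambda}{u_\ell},\quad d_\ell=t_\ell-t_{\ell-1},\quad \eta_\ell=\frac{\epsilon}{6u_{\ell-1}^2},\quad L_\ell=\log\frac1{\eta_\ell},\quad \delta_\ell=\sqrt{\frac{t_\ell}{L_\ell}}.\tag{3}$$
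A *bin* of level $\ell\ge1$ is a pair $(\ell,s)$ with $s\in\delta_\ell\mathbb Z$. The amplitude estimate of a location in this bin is $s/t_\ell$. All locations start in the single bin $(0,0)$ of level $0$.

> **Algorithm 1: quota policy $U$.** For $\ell=1,\dots,T$:
>
> 1. From each bin of level $\ell-1$, select $u_{\ell-1}$ occupants, or all of them if there are fewer. Select them uniformly at random and in random order.
> 2. Observe each selected location with effort $2d_\ell$, obtaining $y$.
> 3. Move it from its bin $(\ell-1,s)$ to $(\ell,s')$ with probability
> $$(1-2\eta_\ell)\,\delta_\ell\,\phi_{d_\ell/2}(s'-s-d_\ell y),\qquad s'\in\delta_\ell\mathbb Z .$$
> With the remaining probability, retire it.

Appendix A shows that the probabilities in Step 3 sum to less than one. A location that is not selected stays in its bin and is never observed again.

The *halving schedule* is $u_\ell=\lfloor u_{\ell-1}/2\rfloor$, with $\lfloor\log_2N\rfloor$ stages. The *fast schedule* is $u_\ell=\max\{1,\lfloor u_{\ell-1}^{2/3}/2\rfloor\}$, with $O(\log\log N)$ stages.

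### B. Universality and effort

**Theorem 4.** For every schedule, $U$ is $(\Lambda,\epsilon/2)$-universal on $\mathbb R^N$. For every label-blind policy $A$ of budget $\Lambda$, the replay satisfies
$$(1-\epsilon/2)\,P_x^A\le Q_x\le P_x^A\qquad\text{for all }x\in\mathbb R^N.$$

*Proof.* See Appendix A. ∎

All three parts of Proposition 1 therefore apply, for every exchangeable prior. In particular they cover the cost function of [1] with arbitrary importance weights.

It may seem that $A$ could defeat $U$ by following a location that $U$ has dropped. However, $A$ can follow at most $u_\ell$ locations beyond effort $t_\ell/2$. The rounding in Step 3 makes locations in the same bin exactly interchangeable, so the replay can substitute a location that $U$ kept.

The effort of $U$ depends on the scene. Put $R=\sqrt{2\log(4NT/\epsilon)}$.

**Proposition 2.** Suppose the entries of $x$ are covered by $K$ intervals of total length $D$. With probability at least $1-\epsilon/2$, the total effort of $U$ is at most
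$$4\Lambda\sum_{\ell=0}^{T-1}\frac{u_\ell}{u_{\ell+1}}M_\ell,\qquad M_0=1,\quad M_\ell=\big(D\sqrt{t_\ell}+2KR\big)\sqrt{L_\ell}+K.\tag{4}$$
For the halving and fast schedules, respectively, this is at most an absolute constant times
$$\Lambda\Big[D\sqrt{\Lambda\log\tfrac1\epsilon}+K\log N\log\tfrac N\epsilon\Big],\qquad \Lambda\Big[D\sqrt{\Lambda\log\tfrac1\epsilon}+KN^{1/3}\log\tfrac N\epsilon\Big].\tag{5}$$

*Proof.* See Appendix B. ∎

The policy does not need to know $K$ or $D$. These quantities are used only if a hard budget is imposed.

### C. Optimality on each scene

Theorem 1 concerns the worst scene in a class. The next result compares policies on each scene separately, against a competitor that must cover a slightly larger budget.

**Theorem 5.** There is an absolute constant $C$ with the following property. Let $U$ use the halving schedule. Let $V$ be any policy that is $(\Lambda',\epsilon)$-universal on $\mathbb R^N$, where $\Lambda'=C\Lambda\log^3(N/\epsilon)$. Then for every $x\in\mathbb R^N$ and every location $i$,
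$$\mathbb E_x^U[\tau_i]\le\mathbb E_x^V[\tau_i]+256\,\epsilon\Lambda .$$

*Proof.* See Appendix E. ∎

For $\epsilon=N^{-2}$ the additive terms total $256\Lambda/N$ over the whole scene.

## V. Conclusion

In the Gaussian search model, one data set can stand in for every label-blind adaptive policy of a given budget. Its cost is governed by the number of resolvable amplitudes in the scene. We determined this cost up to constants for the Gaussian multi-class prior at fixed SNR and for bounded amplitudes with $B\sqrt\Lambda\ge\log^2N$. We determined it up to logarithms for finitely many levels and, in the setting of Theorem 3, for a fixed number of stages.

Several questions remain. We have not shown that the dependence on $\epsilon$ is sharp, or that the enlarged budget in Theorem 5 is needed. Under the Gaussian prior, the price for missions that depend on the classes alone may be smaller than in Theorem 2. Moving targets, and sensors less agile than the global adaptive sensor, are not covered.

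## Appendix A: Proof of Theorem 4

Since $d_\ell\ge t_\ell/2$ and $L_\ell\ge1$, Poisson summation gives, for all $a\in\mathbb R$ and $v\ge d_\ell/2$,
$$\Big|\delta_\ell\sum_{s\in\delta_\ell\mathbb Z}\phi_v(s-a)-1\Big|\le2\sum_{k\ge1}e^{-2\pi^2k^2v/\delta_\ell^2}\le2\sum_{k\ge1}e^{-\pi^2k^2L_\ell/2}\le\eta_\ell.\tag{6}$$
The retirement probability in Step 3 therefore lies in $[\eta_\ell,3\eta_\ell]$.

**1) Likelihood of a run.** Call Steps 2 and 3, applied to one location, a *move*. Give each bin $z$ its own retired state $z^\dagger$. A *state* is a bin or a retired state.

For a location of amplitude $a$, we have $d_\ell y\sim\mathcal N(d_\ell a,d_\ell/2)$. So a move from $z=(\ell-1,s)$ reaches $z'=(\ell,s')$ with probability exactly
$$k_a(z,z')=(1-2\eta_\ell)\,\delta_\ell\,\phi_{d_\ell}(s'-s-d_\ell a).\tag{7}$$
Define
$$\psi_{(\ell,s)}(a)=e^{sa-t_\ell a^2/2},\qquad \psi_{z^\dagger}(a)=\psi_z(a)\,\frac{k_a(z,z^\dagger)}{k_0(z,z^\dagger)}.$$
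For every possible outcome $z'$ of a move from $z$, we then have $k_a(z,z')=k_0(z,z')\psi_{z'}(a)/\psi_z(a)$.

A *move policy* repeatedly selects a location in a bin of level below $T$, moves it, and sees only its new state. Its *run* consists of its seed and its list of moves. The ratios above telescope along the moves of each location. Hence, for any move policy, the law of the run satisfies
$$\frac{dP_x}{dP_0}=\prod_{i=1}^N\psi_{z_i}(x_i),\tag{8}$$
where $\mathbf z=(z_1,\dots,z_N)$ is the vector of final states. The policy $U$ is a move policy once the moves within each stage are listed in order.

**2) Simulating $A$ by moves.** The observations of $A$ can be generated from independent Brownian motions $S_i$ with drifts $x_i$. An observation of effort $\lambda$, at a location that has already received effort $\tau$, returns $(S_i(\tau+\lambda)-S_i(\tau))/\lambda$.

We define a move policy $A^\circ$ that runs $A$ and builds these paths on demand, in blocks $[t_{\ell-1}/2,t_\ell/2]$. When $A$ first enters block $\ell$ at location $i$, $A^\circ$ moves that location. If the location is retired, $A^\circ$ aborts. Otherwise the location moves from $(\ell-1,s)$ to some $(\ell,s')$. Then $A^\circ$ draws $G\sim\mathcal N(0,d_\ell)$ and sets $v=s'-s+G$. It uses $v/2$ as the increment over the block, and fills the block with an independent Brownian bridge.

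Write $d=d_\ell$. By (7), conditionally on the entire past, $v$ has sub-density
$$(1-2\eta_\ell)\,\delta_\ell\sum_{s'}\phi_d(s'-s-dx_i)\,\phi_d(v-s'+s)=\phi_{2d}(v-dx_i)\,(1-2\eta_\ell)\,\delta_\ell\sum_{s'}\phi_{d/2}\Big(s'-s-\frac{v+dx_i}2\Big).$$
By (6), this lies between $1-3\eta_\ell$ and $1$ times $\phi_{2d}(v-dx_i)$. If it were equal to $\phi_{2d}(v-dx_i)$, then $v/2$ would be $\mathcal N(x_id/2,d/2)$ and the simulation would be exact.

For $\ell\ge1$, a location enters block $\ell+1$ only if $A$ gives it effort greater than $t_\ell/2=\Lambda/u_\ell$. Thus no block beyond $T$ is needed, and $A^\circ$ makes at most $u_\ell$ moves out of level $\ell$. The latter also holds for $\ell=0$.

Fix the seed of $A$ and the bridges. The next block to be built is a function of the earlier values of $v$, so the density bounds multiply. Moreover,
$$\sum_{\ell=1}^T3\eta_\ell u_{\ell-1}=\frac\epsilon2\sum_{\ell=1}^T\frac1{u_{\ell-1}}\le\frac\epsilon2 .$$
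The output law $Q_x$ of $A^\circ$ therefore satisfies $(1-\epsilon/2)P^A_x\le Q_x\le P^A_x$. It remains to generate a run of $A^\circ$ exactly from a run of $U$.

**3) Replay at $x=0$.** Extend $A^\circ$ to a move policy $A^+$ as follows. After $A^\circ$ ends or aborts, go through the levels $\ell=0,\dots,T-1$ in order. At each bin of level $\ell$, move randomly chosen occupants until the bin is empty or a total of $u_\ell$ moves have been made out of it. This total includes the moves made by $A^\circ$.

For both $U$ and $A^+$, every bin $z$ of level $\ell<T$ satisfies
$$\#\{\text{moves out of }z\}=\min\big\{u_\ell,\ \#\{\text{arrivals at }z\}\big\}.\tag{9}$$

At $x=0$ all locations have the same transition law $k_0$. Attach to each bin $z$ an independent infinite stack of i.i.d. draws from $k_0(z,\cdot)$. Let the $j$th move out of $z$ use the $j$th entry of its stack. This generates the correct law for any move policy, because the next unused entry is independent of the past.

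Run $U$ and $A^+$ on the same stacks, with independent seeds. By (9) and induction on the level, the two policies use exactly the same entries. They therefore end with the same number of locations in every state.

This yields a procedure $\mathcal K$ that acts on a run of $U$:

- Read off the stack entries that $U$ used.
- Run $A^+$ on these entries with a fresh seed.
- Relabel the new run by a permutation $\pi$, chosen uniformly among those that carry its final states to the final states $\mathbf z$ of $U$.

At $x=0$, given the stacks and the new run, the vector $\mathbf z$ is uniform over its rearrangements, because $U$ selects locations uniformly. Hence $\pi$ is a uniform permutation independent of the new run. Since $A^+$ is label-blind, the relabeling preserves its law. Thus $\mathcal K$ maps $P_0^U$ to $P_0^{A^+}$.

**4) Replay at every $x$.** The procedure $\mathcal K$ preserves $\mathbf z$. By (8), the input law and the desired output law have the same likelihood ratio with respect to $x=0$, and this ratio is a function of $\mathbf z$. So for any event $E$,
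$$\Pr\nolimits_x(\text{output}\in E)=\mathbb E_0\Big[\mathbf 1\{\text{output}\in E\}\prod_i\psi_{z_i}(x_i)\Big]=P_x^{A^+}(E).$$
The run of $A^+$ contains the run of $A^\circ$. Together with part 2, this proves the theorem. ∎

## Appendix B: Proof of Proposition 2 and the Upper Bounds

Draw in advance, for each location, the chain of states it would follow if it were always selected. By (6) and (7), for every real $\beta$, one move satisfies
$$\mathbb E\big[e^{\beta(s'-s-d_\ell x_i)};\ \text{not retired}\big]\le(1-2\eta_\ell)(1+\eta_\ell)\,e^{\beta^2d_\ell/2}\le e^{\beta^2d_\ell/2}.$$
By the Chernoff bound, a chain reaches a bin $(\ell,s)$ with $|s/t_\ell-x_i|>R/\sqrt{t_\ell}$ with probability at most $2e^{-R^2/2}$. Let $\mathcal G$ be the event that this happens for no $i$ and no $\ell\ge1$. Then
$$\Pr(\mathcal G)\ge1-2NTe^{-R^2/2}=1-\epsilon/2.\tag{10}$$

The estimates at level $\ell$ lie on a grid of spacing $(t_\ell L_\ell)^{-1/2}$. On $\mathcal G$, they also lie in $K$ intervals of total length $D+2KR/\sqrt{t_\ell}$. So at most $M_\ell$ bins of level $\ell$ are occupied. Stage $\ell+1$ then moves at most $u_\ell M_\ell$ locations, each with effort at most $2t_{\ell+1}=4\Lambda/u_{\ell+1}$. This gives (4).

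The ratio $u_\ell/u_{\ell+1}$ is at most $3$ for the halving schedule and at most $4u_\ell^{1/3}$ for the fast schedule. In both cases $L_\ell=O(\log(u_\ell/\epsilon))$ and $R\sqrt{L_\ell}=O(\log(N/\epsilon))$. Since $u_\ell$ decreases at least geometrically,
$$\sum_{\ell\ge1} u_\ell^{1/3}\sqrt{t_\ell L_\ell}=O\Big(\sqrt\Lambda\sum_{\ell\ge1} u_\ell^{-1/6}\sqrt{\log(u_\ell/\epsilon)}\Big)=O\Big(\sqrt{\Lambda\log\tfrac1\epsilon}\Big).$$
Also $\sum_\ell u_\ell^{1/3}=O(N^{1/3})$, and the halving schedule has $T\le\log_2N$. These estimates give (5). ∎

**Hard budgets.** Stop $U$ before any stage that would take its effort above (4), and let the replay abort in that case. This can only decrease $Q_x$, and it removes mass at most $\epsilon/2$. The stopped policy has budget (4) and is $(\Lambda,\epsilon)$-universal on the scenes covered by Proposition 2.

**Theorem 1.** Use the halving schedule. Take $K=1$ and $D=2B$ for (a), and $D=0$ for (b). The bound $N\Lambda$ follows by observing every location with effort $\Lambda$ and filling in Brownian bridges.

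**Theorem 2.** There is $B=O(\sqrt{\log N})$ such that $\max_i|x_i|\le B$ with prior probability at least $1-\epsilon/2$. Use the stopped policy with the fast schedule, $K=1$, $D=2B$ and error $\epsilon/2$. Its budget is $O(\Lambda\sqrt{N\log N})$. The argument of Proposition 1(a) shows that it loses at most $\epsilon$.

**Theorem 3.** Take $u_\ell=\lfloor N^{1-\gamma(2-2^{1-\ell})}\rfloor$, which is a schedule for large $N$. Then $u_0/u_1=O(N^\gamma)$. For $\ell\ge1$ we have $(u_\ell/u_{\ell+1})\sqrt{t_\ell}=O(N^\gamma)$ and $M_\ell=O(\sqrt{t_\ell}\log N)$. So (4) is $O(N^{1+\gamma}\log N)$. ∎

## Appendix C: Lower Bounds in Theorems 1 and 2

Let the amplitudes be i.i.d. with law $F$. For $w>0$, write $J_\theta=[\theta-w,\theta+w)$. In *mission $\theta$* one location is chosen, and the reward is $1$ if its amplitude lies in $J_\theta$ and $0$ otherwise.

Under any policy, the posterior is a product over locations. Its $i$th factor $\Pi_i$ is proportional to $\mathcal L(a)F(da)$, where $\mathcal L(a)=e^{Sa-\tau_ia^2/2}$ for a statistic $S$. Suppose $a=\alpha a_-+(1-\alpha)a_+$ with $0\le\alpha\le1$. The quadratic form of $\log\mathcal L$ and the arithmetic–geometric mean inequality give
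$$\mathcal L(a)\le e^{\tau_i(a_+-a_-)^2/8}\big[\alpha\mathcal L(a_-)+(1-\alpha)\mathcal L(a_+)\big].\tag{11}$$

**Lemma 1.** Let the intervals $J_\theta$, $\theta\in\Theta$, be disjoint. Suppose $F(E)\le2F(E+2kw)$ for all Borel $E\subset J_\theta$, all $\theta\in\Theta$ and all integers $1\le|k|\le7$. Put $t_*=(14w)^{-2}$. If one policy achieves expected reward at least $0.55$ in every mission $\theta\in\Theta$, then
$$\mathbb E\,\#\Big\{i:\ \tau_i>t_*,\ x_i\in\bigcup_{\theta\in\Theta}J_\theta\Big\}\ge0.35\,|\Theta|.\tag{12}$$
In particular, its budget is at least $0.35\,|\Theta|\,t_*$.

*Proof.* Suppose $\tau_i\le t_*$. For $1\le k\le7$, apply (11) with $a_\pm=a\pm2kw$ and integrate over $J_\theta$. This gives
$$\Pi_i(J_\theta)\le e^{1/2}\big[\Pi_i(J_\theta-2kw)+\Pi_i(J_\theta+2kw)\big].$$
Summing over $k$ yields $7\Pi_i(J_\theta)\le e^{1/2}(1-\Pi_i(J_\theta))$, so $\Pi_i(J_\theta)<1/5$.

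The expected reward in mission $\theta$ is therefore at most $1/5$ plus the probability that some location has $\tau_i>t_*$ and $x_i\in J_\theta$. Sum over $\theta$. ∎

**Lemma 2.** Let $\rho\ge16w$, $p=F([\theta-w/2,\theta+w/2])>0$ and $n=\lceil3/p\rceil\le N$. Suppose $F(J_\theta+2kw)\le8p$ for all integers $|k|\le\rho/(2w)$. Then some policy of budget
$$C_0w^{-2}+32n\rho^{-2}\log(40n)$$
achieves expected reward at least $0.8$ in mission $\theta$, where $C_0$ is an absolute constant.

*Proof.* Use $n$ locations, and draw the noise for all of the tests below in advance. Call a location *central* if it is within $w/2$ of $\theta$, and *near* if it is within $3\rho/4$. A central location exists with probability at least $1-e^{-3}>0.95$. The near locations lie in the cells $J_\theta+2kw$ with $|k|\le\rho/(2w)$. Each such cell contains at most $8np\le32$ locations in expectation.

First give each location effort $32\rho^{-2}\log(40n)$, and keep it if $|y-\theta|\le\rho/2$. With probability at least $0.95$, all of the noises are at most $\rho/4$ in absolute value. In that case every central location is kept, and only near locations are kept.

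Let $j_0=\lceil\log_2(\rho/w)\rceil$, and let $b\ge1$ be a constant to be chosen. For $j=j_0,\dots,0$, test the survivors with effort $b(j+1)4^{-j}w^{-2}$, and keep those with $|y-\theta|\le\frac34 2^jw$. Output any final survivor.

A given central location fails one of these tests with probability at most $\sum_{j\ge0}2e^{-b(j+1)/32}$. The expected number of near locations outside $J_\theta$ that pass test $0$ is at most $64\sum_{k\ge1}e^{-bk^2/32}$. Fix $b$ so that these two quantities total at most $0.05$.

The noise in test $j$ has standard deviation at most $2^jw$. Summing over cells, the expected number of near locations that would pass test $j$ is $O(2^j)$. The expected number of near locations altogether is $O(2^{j_0})$. So the tests $j_0,\dots,0$ spend expected effort
$$O\Big(w^{-2}\sum_j(j+1)2^{-j}\Big)=O(w^{-2})$$
on near locations. Stop before the effort in these tests exceeds $20$ times this bound. By Markov's inequality, this adds at most $0.05$ to the failure probability. The total failure probability is at most $0.2$. ∎

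Suppose Lemma 2 applies with budget at most $\Lambda$ for every $\theta\in\Theta$. Then any policy within $\epsilon\le1/4$ of the optimum in all of these missions has reward at least $0.55$ in each, and Lemma 1 applies to it.

**Theorem 1.** Let $F$ be uniform on $\{0,2w,\dots,2(K-1)w\}$, with $64\le K\le N/3$. Let $\Theta$ consist of the $K-14$ atoms that have seven neighbors on each side. Lemma 2 applies with $p=1/K$, $n=3K$ and $\rho=Kw/4$, and the resulting budget is $O(w^{-2})$.

Choose $w=C_1/\sqrt\Lambda$, with an absolute constant $C_1$ large enough that this budget is at most $\Lambda$. Proposition 1(a) and Lemma 1 give $\Lambda^*(\mathcal X_K)\ge cK\Lambda$, which is (b). For (a), take $K=\min\{\lfloor N/3\rfloor,\lfloor B/(2w)\rfloor\}$, so that all atoms lie in $[0,B]$.

**Theorem 2.** Away from $0$, the law $F$ has density $f(a)=\sum_{c>1}p_c\phi_{\sigma_c^2}(a-\mu_c)$, and $|f'(a)/f(a)|=O(1+|a|)$. Pick a class $c>1$ with $p_c>0$, and set
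$$w=\sqrt{2C_0/\Lambda},\qquad\rho=\frac1{\log N},\qquad\Theta=2w\mathbb Z\cap\Big[\tfrac{\sigma_c}4\sqrt{\log N},\ \tfrac{\sigma_c}2\sqrt{\log N}\Big].$$
For large $N$ and every $\theta\in\Theta$, the interval $[\theta-2\rho,\theta+2\rho]$ excludes $0$. On this interval $f\ge N^{-1/4}$, and $f$ varies by a factor of at most $2$.

The hypotheses of both lemmas therefore hold, with $n=O(N^{3/4})$. The budget in Lemma 2 is $\Lambda/2+O(N^{3/4}\log^3N)\le\Lambda$. Since $|\Theta|$ is of order $\sqrt{N\log N}$ and $t_*$ is of order $\Lambda$, Lemma 1 gives the lower bound. ∎

## Appendix D: Lower Bound in Theorem 3

Constants in this appendix may depend on $T$. Let $m$ be a large power of two, to be chosen below. For $0\le\ell\le T$, let $m_\ell$ be the largest power of two not exceeding $m^{\gamma(2-2^{1-\ell})}$. Then
$$m_0=1,\qquad m_T=m,\qquad m_{T-1}=o(m),\qquad m_{\ell+1}^2/m_\ell\ge m^{2\gamma}/4.\tag{13}$$
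Define the nested grids $G_\ell=\{j/m_\ell:0\le j\le m_\ell\}$, and the prior
$$F(\{a\})=Z^{-1}\sum_{\ell=0}^Tm_\ell^{-2}\,\mathbf 1\{a\in G_\ell\}.$$
The normalizing constant satisfies $2\le Z\le2T+2$.

Let $\Theta$ be the set of points of $G_T$ whose distance from $G_\ell$ is at least $1/(8Tm_\ell)$ for every $\ell<T$. Each $\ell$ excludes at most $m/(2T)+2m_\ell$ points, so $|\Theta|\ge m/3$ for large $m$. Every point of $\Theta$ has mass $1/(Zm^2)$, which is the least mass of any point of $G_T$. Take $w=1/(2m)$. The hypothesis of Lemma 1 then holds, with $t_*=m^2/49$.

**Each mission is cheap.** Fix $\theta\in\Theta$ and a distance $\xi\in[1/m,2]$. If $G_\ell$ has a point within $\xi$ of $\theta$, then $1/m_\ell\le8T\xi$. The points of $G_\ell$ within $\xi$ of $\theta$ then contribute mass at most $m_\ell^{-2}(2\xi m_\ell+1)=O(\xi^2)$. Hence
$$F([\theta-\xi,\theta+\xi])=O(\xi^2).\tag{14}$$

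Use $n=\lceil3Zm^2\rceil$ locations. With probability greater than $0.95$, one of them has amplitude $\theta$. For $j=0,\dots,\log_2m$, test the survivors with effort $32\cdot4^j\log(40n\log_2(2m))$, and keep those with $|y-\theta|\le2^{-j}/2$.

With probability at least $0.95$, every noise in every test $j$ is at most $2^{-j}/4$ in absolute value. On this event, all locations of amplitude $\theta$ survive, and the survivors of test $j$ are within $\frac342^{-j}$ of $\theta$. So the final survivors have amplitude exactly $\theta$.

By (14), the expected effort on this event is $O(m^2\log^2m)$. Stopping at $20$ times that bound leaves an expected reward of at least $0.8$. We can choose $m^2$ of order $N/\log^2N$ so that $n\le N$ and the budget is at most $\Lambda=N$. Every universal policy must then satisfy (12).

**Few stages are expensive.** Suppose that at some time location $i$ has received effort at most $m_\ell^2$, where $\ell<T$. Each cell $[a_-,a_+]$ of $G_\ell$ contains at most $m/m_\ell$ points of $\Theta$. By (11), each of these points has likelihood at most $e^{1/8}[\mathcal L(a_-)+\mathcal L(a_+)]$. The endpoints have prior mass at least $1/(Zm_\ell^2)$, and each endpoint belongs to at most two cells. Therefore
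$$\Pi_i(\Theta)\le2e^{1/8}\,\frac m{m_\ell}\cdot\frac{m_\ell^2}{m^2}\le\frac{3m_\ell}m.\tag{15}$$

Let a $T$-stage universal policy have budget $\Lambda_U$. Put $g_\ell=m_\ell^2$ for $\ell<T$, and $g_T=t_*$. A location that ends with $\tau_i>t_*$ has, for some $\ell<T$, effort at most $g_\ell$ after $\ell$ stages and more than $g_{\ell+1}$ after $\ell+1$ stages.

For a given $\ell$, at most $\Lambda_U/g_{\ell+1}$ locations have this property. They are determined by the seed and the data of the first $\ell$ stages, so (15) applies to each of them. By (13), the left side of (12) is at most
$$\sum_{\ell=0}^{T-1}\frac{\Lambda_U}{g_{\ell+1}}\cdot\frac{3m_\ell}m=O\big(\Lambda_U\,m^{-1-2\gamma}\big).$$
Since $|\Theta|\ge m/3$, it follows that $\Lambda_U\ge c\,m^{2+2\gamma}\ge c'N^{1+\gamma}/\log^4N$. ∎

## Appendix E: Proof of Theorem 5

Fix $x$ and $i$. Let $q_\ell$ be the probability that $U$ moves location $i$ in stage $\ell$, so that $\mathbb E_x^U[\tau_i]\le\sum_\ell2t_\ell q_\ell$. Fix $\ell$.

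**A cheap policy reaches location $i$ almost as often.** Call a bin $(j,s)$ *allowed* if $j=0$ or $|s/t_j-x_i|\le7R/\sqrt{t_j}$. Each level has $O(\log(N/\epsilon))$ allowed bins.

Let $A$ run the first $\ell$ stages of $U$, but make moves only out of allowed bins. It then observes each location moved in stage $\ell$ once more, with effort
$$\lambda=8Tt_\ell\log(1/\epsilon).$$
The policy $A$ uses the number $x_i$ but not the label $i$, so it may be taken to be label-blind. Its budget is
$$O\big(\Lambda T\log(N/\epsilon)\log(1/\epsilon)\big),$$
which is at most $\Lambda'$ for a suitable $C$.

Couple $A$ and $U$ by using the same chains as in Appendix B, and the same random priorities for selection within bins. On $\mathcal G$, suppose a chain is in an allowed bin at level $j\ge2$. Its amplitude is within $8R/\sqrt{t_j}$ of $x_i$. Since $t_j\ge2t_{j-1}$, its previous estimate is within
$$(8/\sqrt2+1)R/\sqrt{t_{j-1}}<7R/\sqrt{t_{j-1}}$$
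of $x_i$. Its previous bin was therefore allowed.

By induction on the level, each allowed bin of level below $\ell$ receives the same locations under $A$ and under $U$. On $\mathcal G$, the bins visited by location $i$ itself are allowed. So by (10), $A$ moves location $i$ in stage $\ell$ with probability at least $q_\ell-\epsilon/2$.

**Replaying it requires effort at location $i$.** Let $E$ be the event that location $i$ receives the final observation of $A$ and that this observation is at most $x_i$. Let $x'$ be obtained from $x$ by increasing $x_i$ by $\Delta$, where $\lambda\Delta^2/2=\log(1/\epsilon)$. Then
$$P_x^A(E)\ge q_\ell/2-\epsilon/4,\qquad P^A_{x'}(E)\le e^{-\lambda\Delta^2/2}=\epsilon.$$

Let $\alpha$ and $\beta$ be the probabilities that the replay of $A$ from $V$ outputs a record in $E$, under $x$ and $x'$ respectively. By (2), $\alpha\ge q_\ell/2-5\epsilon/4$ and $\beta\le\epsilon$. If $q_\ell\ge32\epsilon$, then $\alpha\ge q_\ell/4\ge8\beta$. The chain rule and the data-processing inequality for relative entropy give
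$$\frac{\Delta^2}2\,\mathbb E_x^V[\tau_i]=\mathrm{KL}(P_x^V\,\|\,P_{x'}^V)\ge\alpha\log\frac\alpha\beta-\alpha\ge\frac{q_\ell}4 .$$
Substituting the values of $\Delta$ and $\lambda$, we obtain $2t_\ell q_\ell\le\mathbb E_x^V[\tau_i]/T$.

The stages with $q_\ell<32\epsilon$ contribute at most $64\epsilon\sum_\ell t_\ell\le256\epsilon\Lambda$. Summing over the $T$ stages completes the proof. ∎
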